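# Bayesian Survival Bands up to the End of Follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo and van der Pas showed that histogram priors on the hazard give efficient credible bands for the survival function when the censoring law has an atom at the end of follow-up. We determine what is possible without the atom, for a bounded censoring density that is continuous and positive at the endpoint and for hazards bounded away from zero. The smallest radius of an honest band is asymptotically an explicit constant times $\sqrt{L_n/n}$, where $L_n=(\log n)/(2\beta+2)$ over $\beta$-Hölder balls and $L_n=2\log\log n$ over balls of analytic functions. This is one case of a sharp bound for bands of varying width, in which coverage splits into an interior factor and an endpoint factor.

For $\beta\le1$, credible bands attain the bound. This follows from a Bayesian Donsker theorem on two time scales, for log-concave independent or random-walk priors on the log-heights of $K$ bins, with $K\to\infty$ and $K=o(\sqrt n)$. In this range we characterise the $K$ for which the fixed-radius credible band is honest. For independent heights, the recommended default $K=(n/\log n)^{1/2}$ is exactly critical, and the band is not honest.

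## 1. Introduction

Histogram priors on the hazard give easily computed credible bands for a survival curve. Castillo and van der Pas [4] proved that these are asymptotically exact confidence bands, with an efficient radius of order $n^{-1/2}$. Their model condition (M) requires a positive fraction of the subjects to be censored exactly at the end of follow-up. We ask how much of their conclusion can be kept without this atom.

If subjects enter at a constant rate until a study closes, censoring is uniform and there is no atom. The first simulation design of [4] appears to be of this kind. Its reported censoring fractions, 55% and 34%, match the values $0.548$ and $0.338$ given by uniform censoring on $[0,1]$. The limiting variance in the Donsker theorem of [4] is then infinite at the endpoint.

The Bernstein–von Mises (BvM) theorems of Kim and Lee [11], of [4], and of Ning and Castillo [13] keep the probability of being at risk away from zero. Gill [9] and Ying [16] obtained weak convergence of the Kaplan–Meier estimator on the whole support under an integrability condition, which fails here. Chen and Lo [5] characterised rates of uniform convergence of that estimator without this condition.

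In other models, smoothness is known to matter when the efficiency bound is infinite. Mou et al. [12] find minimax risks, up to constants, for linear functionals without overlap. The closest analogue of our setting is Wicksell's problem, where the pointwise rate is $\sqrt{\log n/n}$ [10]. There Gili, Jongbloed and van der Vaart obtained a smoothness-dependent efficient variance [7] and a BvM theorem [8]. These results concern real-valued functionals. Prior-induced bias in BvM theorems is studied by Castillo and Rousseau [3] and by Rosa [14], and our change of variables in the posterior follows [3, 4].

This paper has three aims.

1. We prove a lower bound, with exact constant, on the width of every honest band. It shows that even analyticity does not restore the rate $n^{-1/2}$. It also quantifies the conflict between narrowness in the interior and narrowness at the endpoint.
2. We prove a Donsker theorem for the six histogram priors of [4] and their log-concave relatives. The limit consists of the usual Gaussian process and an independent Brownian motion running in logarithmic time at the endpoint. For Hölder smoothness $\beta\le1$ it yields optimal credible bands, including bands of varying radius, which [4] left for future work.
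3. For $\beta\le1$, and among diverging bin numbers $K=o(\sqrt n)$, we give necessary and sufficient conditions for honesty of the fixed-radius band.

Sections 2 and 3 describe the model and the priors. Section 4 states the main results and Section 5 discusses them. Sections 6–8 contain the proofs.

## 2. The survival model without an endpoint atom

We observe $X=((Y_i,\delta_i))_{i\le n}$, independent copies of $(T\wedge C,1\{T\le C\})$, where $T$ and $C$ are independent. The survival time $T$ has hazard $\lambda$, cumulative hazard $\Lambda$, survival function $S=e^{-\Lambda}$ and density $f=\lambda S$. Throughout, the censoring law is fixed and satisfies the following condition.

**(M₀)** $C$ takes values in $[0,1]$ and has a bounded density $g$, which is continuous at $1$ with $g(1)>0$.

Fix $D>1$. We consider classes
$$\mathcal F=\{\lambda:\ \|\lambda\|_{\mathcal F}\le D,\ \lambda\ge1/D\text{ on }[0,1]\}$$
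of two kinds. For $\mathcal F=\mathcal H(\beta,D)$, $\beta>0$, the norm is the Hölder norm, with $\beta=1$ meaning Lipschitz. For $\mathcal F=\mathcal A(\Omega,D)$, the hazards are holomorphic on a bounded complex neighbourhood $\Omega$ of $[0,1]$, and the norm is $\sup_\Omega|\lambda|$. A hazard is *interior* if both inequalities are strict. Set
$$L_n=\frac{\log n}{2\beta+2}\quad\text{for }\mathcal H(\beta,D),\qquad L_n=2\log\log n\quad\text{for }\mathcal A(\Omega,D).$$

Fix $\alpha\in(0,1)$. A band $[\underline S_n,\overline S_n]$ is *honest* over $\mathcal F$ if
$$\liminf_n\ \inf_{\lambda\in\mathcal F}P_\lambda\big(\underline S_n\le S\le\overline S_n\text{ on }[0,1]\big)\ge1-\alpha .$$

*Notation.* For a hazard $\lambda_0$, let $M_0(t)=P_{\lambda_0}(Y\ge t)$. This function is Lipschitz and $M_0(t)\asymp1-t$. Put
$$A_0(t)=\int_0^t\frac{\lambda_0}{M_0},\qquad \sigma^2=\frac{f_0(1)}{g(1)},\qquad \ell(t)=1+\log\frac1{1-t}.$$
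Let $W$ be a Brownian motion and $\mathbb G=S_0\cdot(W\circ A_0)$. Since $A_0\lesssim\ell$, the process $\mathbb G/\ell$ extends continuously by $0$ at $t=1$. Let $B$ be an independent Brownian motion stopped at time $1$, and let $\iota(s)=s\wedge1$. Define
$$\Gamma(w)=P\big(|\mathbb G|\le w\text{ on }[0,1)\big),\qquad \Psi_\mu(x)=P(\|B+\mu\iota\|_\infty\le x),$$
and let $q_\alpha$ solve $\Psi_0(q_\alpha)=1-\alpha$.

For $x>0$, the function $\mu\mapsto\Psi_\mu(x)$ is nonincreasing in $|\mu|$ by Anderson's inequality. It is real analytic by the Cameron–Martin formula, and it vanishes at infinity. Hence it is strictly decreasing in $|\mu|$.

A *shape* is either $w\equiv\infty$, or a continuous function on $[0,1)$ with $\inf w/\ell>0$, extended by $w(1)=\infty$. For a shape $w$, the map $\rho\mapsto\Gamma(\rho w)$ is the distribution function of a continuous seminorm of a centred Gaussian element of $\mathcal C[0,1]$. It is therefore positive and continuous on $(0,\infty)$, and there is a unique $\rho^*=\rho^*(w)$ with
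$$\Gamma(\rho^*w)\,\Psi_0(\rho^*/\sigma)=1-\alpha. \tag{1}$$
In particular $\rho^*(\infty)=\sigma q_\alpha$.

## 3. Prior distributions and a first result

### 3.1. Histogram priors and credible bands

Let $I_k=((k-1)/K,k/K]$ and $\lambda=\sum_{k\le K}\lambda_k1_{I_k}$, with $\lambda_k=e^{r_k}$. We always assume
$$K=K_n\to\infty,\qquad K=o(\sqrt n). \tag{2}$$
Let $U,V:\mathbb R\to\mathbb R$ be fixed convex functions with $e^{-U}$ and $e^{-V}$ integrable.

**(H₁)** *Independent heights.* The $r_k$ are i.i.d. with density proportional to $e^{-U}$, and $U$ has a unique minimiser.

**(H₂)** *Dependent heights.* The $r_k$ form a random walk. The density of $r_1$ is proportional to $e^{-U}$ and that of the increments to $e^{-V}$.

These classes contain the independent and dependent Gamma, log-normal and log-Laplace priors of [4]. Independent $\mathrm{Gamma}(a_0,b_0)$ heights have $U(r)=b_0e^r-a_0r$. The dependent Gamma prior, which goes back to [1], has $V(r)=a(e^r-r)$.

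Let $S^\Pi$ be the posterior mean of $S$. For a shape $w$, the credible band $\mathcal C_n(w)$ is
$$S^\Pi\pm\rho_n\,\frac{w\wedge\sqrt{\log K}}{\sqrt n},$$
where $\rho_n$ is the smallest number giving it posterior probability at least $1-\alpha$. Thus $\mathcal C_n(\infty)$ is the fixed-radius band of [4].

### 3.2. A first result

**Theorem 1.** *Assume (M₀) and (2), and let $0<\beta\le1$. The band $\mathcal C_n(\infty)$ is honest over $\mathcal H(\beta,D)$ if and only if*
$$\begin{aligned}(n\log n)^{1/(2\beta+2)}&\ll K\ll(n/\log n)^{1/2}&&\text{under }(\mathrm H_1),\\ (n\log n)^{1/(2\beta+2)}&\ll K&&\text{under }(\mathrm H_2).\end{aligned}$$
*In that case its coverage tends to $1-\alpha$ uniformly, and under each $\lambda_0\in\mathcal H(\beta,D)$ its radius is $(\sigma q_\alpha+o_P(1))\sqrt{\log K/n}$.*

The number of bins thus affects the radius at first order. We show next that the lower end of the window gives the best radius available to any method.

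## 4. Main results

### 4.1. Lower bound for honest bands

**Theorem 2.** *Assume (M₀). Let $\mathcal F$ be $\mathcal H(\beta,D)$ with $\beta>0$, or $\mathcal A(\Omega,D)$, and let $\lambda_0$ be interior. Let $\rho>0$ and let $w:[0,1]\to(0,\infty]$ be any function. If a band is honest over $\mathcal F$ and*
$$P_{\lambda_0}\left(\frac{\overline S_n-\underline S_n}2\le\rho\,\frac{w\wedge\sqrt{L_n}}{\sqrt n}\ \text{ on }[0,1]\right)\to1, \tag{3}$$
*then*
$$\Gamma(\rho w)\,\Psi_0(\rho/\sigma)\ge1-\alpha .$$
*In particular $\rho\ge\sigma q_\alpha$, and $\rho\ge\rho^*(w)$ if $w$ is a shape.*

The band may use the censoring law. The bound holds at every interior $\lambda_0$, including constant hazards.

If $w$ is finite at even one point of $(0,1)$, then $\Gamma(\rho w)<1$ and hence $\rho>\sigma q_\alpha$. So a band with asymptotically optimal maximal width cannot also have width at most a constant times $n^{-1/2}$, with probability tending to one, at any fixed interior time.

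### 4.2. Bayesian Donsker theorem on two time scales

Let $N$ count the observed events and let $R(t)=\#\{i:Y_i\ge t\}$. Put
$$d_k=N(I_k),\qquad R_k=\int_{I_k}R,\qquad \hat\lambda_k=d_k/R_k,$$
with $0/0=0$. Let $\hat\Lambda$ and $\hat S=e^{-\hat\Lambda}$ correspond to the histogram with heights $\hat\lambda_k$. For $F\in\mathcal C[0,1]$ define
$$\Theta_nF=\left(\sqrt n\,\frac F\ell,\ \ s\mapsto\sqrt{\frac n{\log K}}\,F(1-K^{-s})\right)\in\mathcal C[0,1]\times\mathcal C[0,\infty].$$
Both spaces carry the supremum norm.

The true hazard $\lambda^*=\lambda_n^*$ may depend on $n$. We assume that it lies in $\mathcal H(\beta,D)$ with $\beta\le1$ and converges uniformly to $\lambda_0$. Set $\kappa_n=K\sqrt{\log K/n}$, and consider two conditions.

**(K)** Either the prior is (H₂), or it is (H₁) and $\kappa_n\to\kappa<\infty$. In the second case, if $\kappa>0$, then $U$ is differentiable at $\log\lambda_0(1)$.

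**(B)** $K^{2\beta+2}/(n\log n)\to\infty$.

Put $\mu=0$ under (H₂) or if $\kappa=0$. Otherwise put
$$\mu=\frac{\kappa\,U'(\log\lambda_0(1))}{\sqrt{f_0(1)g(1)}}.$$

**Theorem 3.** *Assume (M₀) and (2), with $\lambda_n^*$ as above.*

*(a) Under (K), the posterior law of $\Theta_n(S-\hat S)$ converges to the law of $(\mathbb G/\ell,\ \sigma(B+\mu\iota))$, in probability for the bounded Lipschitz metric.*

*(b) Under (B), $\Theta_n(\hat S-S^*)$ converges in distribution to $(\mathbb G/\ell,\ \sigma B)$.*

**Corollary 1.** *In the setting of Theorem 3, assume (B) and let $w$ be a shape.*

*(a) Under (K), $\rho_n\to\rho^*(w)$ in probability, and the coverage of $\mathcal C_n(w)$ tends to $\Gamma(\rho^*w)\Psi_\mu(\rho^*/\sigma)$. This limit equals $1-\alpha$ if $\mu=0$ and is smaller otherwise.*

*(b) Under (H₁), if $\kappa_n\to\infty$ and $U'(\log\lambda_0(1))$ exists and is nonzero, the coverage tends to $0$.*

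### 4.3. Bands attaining the lower bound

**Theorem 4.** *Assume (M₀). Let $\mathcal F$ be any class of Section 2 and $w$ any shape. There is a band, not using the censoring law, of half-width $\rho_n(w\wedge\sqrt{L_n'})/\sqrt n$ with $L_n'\sim L_n$, such that:*

- *its coverage tends to $1-\alpha$ uniformly over $\mathcal F$;*
- *$\rho_n\to\rho^*(w)$ in probability under every $\lambda_0\in\mathcal F$.*

*For $\mathcal H(\beta,D)$ with $\beta\le1$, one can take $\mathcal C_n(w)$ with any prior (H₁) or (H₂) and $K=\lceil n^{1/(2\beta+2)}\log n\rceil$.*

Equation (1) is therefore the exact trade-off between interior and endpoint width. For this $K$, the fixed-radius band has area of order $\sqrt{\log n/n}$. The shape $w=a\ell$ gives area $O_P(n^{-1/2})$, and $\rho^*(a\ell)\downarrow\sigma q_\alpha$ as $a\to\infty$. A varying radius thus improves the order of the area at an arbitrarily small relative cost in maximal width.

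### 4.4. Application: the default number of bins

The choice recommended in [4] is $K=\lceil(n/\log n)^{1/2}\rceil$. It satisfies (B) for every $\beta>0$ and has $\kappa=1/\sqrt2$. Corollary 1 gives the following.

**Corollary 2.** *Assume (M₀), let $\lambda_0\in\mathcal H(\beta,D)$ with $\beta>0$, and take the default $K$. With the dependent Gamma prior, the coverage of $\mathcal C_n(\infty)$ tends to $1-\alpha$. With independent $\mathrm{Gamma}(a_0,b_0)$ heights it tends to $\Psi_\mu(q_\alpha)$, where*
$$\mu=\frac{b_0\lambda_0(1)-a_0}{\sqrt{2f_0(1)g(1)}}.$$
*This is less than $1-\alpha$ unless $\lambda_0(1)$ equals the prior mean $a_0/b_0$. For both priors the radius is asymptotically $\sqrt{1+\beta}$ times the bound $\sigma q_\alpha\sqrt{L_n/n}$.*

As an example, take uniform censoring and the parameters $a_0=1.5$, $b_0=1$ of [4]. Their smooth hazard has $\lambda_0(1)\approx0.716$ and $f_0(1)\approx0.217$. Then $\mu\approx-1.19$, and the nominal 95% band has limiting coverage of about 79%. Their piecewise linear hazard happens to have $\lambda_0(1)=1.5$, so $\mu=0$.

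This limit does not contradict the good coverage reported in [4]. At $n=2000$ the last bin contains fewer than one event on average, whereas in the limit its count grows like $\log n$.

## 5. Discussion

The atom in condition (M) of [4] cannot simply be dropped: the root-$n$ radius is then unattainable, even over analytic hazards. For $\beta\le1$, histogram posteriors remain optimal at the new scale, provided the number of bins is chosen for the survival function. With the atom, a wide range of bin numbers gives the same limit. Without it, the optimal exponent is $1/(2\beta+2)$.

The two prior classes differ for a simple reason. Perturbing the log-heights by a vector $y$ changes an independent log-prior by an amount of order $\sum|y_k|$. For a random walk the change is of order $|y_1|+\sum|y_k-y_{k-1}|$, which is negligible for the perturbations that matter here.

We do not treat $K\gtrsim\sqrt n$, or censoring densities that vanish or diverge at the endpoint. For $\beta>1$ and for analytic hazards, the band in Theorem 4 is not purely Bayesian: it extends a credible band by a polynomial fit.

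## 6. Proofs for the posterior distribution

All arguments apply equally along subsequences of $n$.

### 6.1. Preliminaries

Write $h=1/K$ and $\eta=K/\sqrt n\to0$. For bin $k$, let $j=K+1-k$ be its rank from the right. Let $M(t)=P_{\lambda^*}(Y\ge t)$, and put
$$\bar R_k=n\int_{I_k}M,\qquad \bar\lambda_k=\frac{\int_{I_k}\lambda^*M}{\int_{I_k}M},\qquad \nu_k=\frac{\bar\lambda_k}{\eta^2\bar R_k}.$$
Let $\gamma=g(1)S_0(1)$ and $\varsigma^2=\lambda_0(1)/\gamma$, so that $\sigma=S_0(1)\varsigma$. Uniformly in $k$, we have $\bar R_k\asymp j/\eta^2$ and $\nu_k\asymp1/j$. As $n\to\infty$ and $j/K\to0$,
$$\bar R_k\sim\gamma(j-\tfrac12)/\eta^2,\qquad \nu_k\sim\varsigma^2/(j-\tfrac12). \tag{4}$$

The variables $d_k$ and $R_k$ are sums of independent $[0,1]$-valued terms, with $Ed_k=\bar\lambda_k\bar R_k$ and $ER_k=\bar R_k$. By Bernstein's inequality, the probability that any of them has relative error above $\epsilon\in(0,1)$ is at most $4\sum_je^{-c\epsilon^2j/\eta^2}$. Hence the event
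$$\mathcal E_n=\Big\{\Big|\frac{R_k}{\bar R_k}-1\Big|\vee\Big|\frac{d_k}{\bar\lambda_k\bar R_k}-1\Big|\le\sqrt\eta\ \text{ for all }k\Big\}$$
has probability tending to one. On it, $\hat\lambda\to\lambda_0$ uniformly. For statements about the posterior, we fix an arbitrary sequence of data sets in $\mathcal E_n$.

Write $d\mathcal M=dN-R\lambda^*dt$. For a bounded deterministic function $\varphi$, the integral $\int\varphi\,d\mathcal M$ is a sum of $n$ independent centred terms, each bounded by $(1+D)\|\varphi\|_\infty$. Its variance is $n\int\varphi^2\lambda^*M$.

### 6.2. A key lemma

Call a sequence of vectors $c=c^{(n)}\in\mathbb R^K$ *admissible* if $\sum_kc_k^2/j=O(1)$ and $c$ is constant on each of a bounded number of consecutive blocks of indices. This implies $|c_k|\lesssim\sqrt j$.

**Lemma 1.** *Let $\chi\in\{0,1\}$. Suppose that random variables $\xi_1,\dots,\xi_K$ satisfy*
$$\log E\exp\Big(\sum_kc_k\xi_k\Big)=\frac\chi2\sum_kc_k^2\nu_k+o(1) \tag{5}$$
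*for every admissible $c$. Let $Z_n$ be the piecewise linear function with $Z_n(k/K)=\sum_{i\le k}\xi_i$. If $L\to\infty$ and $L\le\log K$, then in $\mathcal C[0,1]^2$,*
$$\Big(Z_n/\ell,\ \ s\mapsto L^{-1/2}Z_n(1-e^{-sL})\Big)\Rightarrow\chi\,\big((W\circ A_0)/\ell,\ \varsigma B\big).$$
*For $L=\log K$ the convergence holds with $s\in[0,\infty]$.*

*Proof.* For $t<t'<1$ put $\theta_k=K|I_k\cap[t,t']|$. Since $j/K\ge1-x$ for $x\in I_k$, we have $\sum\theta_k^2/j\le\ell(t')-\ell(t)$. The vectors $\pm\theta/\sqrt{\ell(t')-\ell(t)}$ are therefore admissible, even when $t$ and $t'$ depend on $n$. By (5), uniformly in $t,t'$ for large $n$,
$$E|Z_n(t')-Z_n(t)|^4\lesssim(\ell(t')-\ell(t))^2 .$$
Kolmogorov's criterion gives tightness of the second component, and of the first on compact subsets of $[0,1)$. The associated maximal inequality gives $E\sup_{\ell\le x}|Z_n|^4\lesssim x^2$. Summing over dyadic ranges of $\ell$ yields
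$$E\sup_{\ell\ge x}|Z_n/\ell|^4\lesssim x^{-2}.$$
So the first component is tight on $[0,1]$.

Any fixed linear combination of values of the two components equals $\sum c_k\xi_k$ for an admissible $c$. For $t<1$ and $s\in[0,1]$, Riemann sums and (4) give
$$\sum_{k\le Kt}\nu_k\to A_0(t),\qquad \frac1L\sum_{k\le K(1-e^{-sL})}\nu_k\to\varsigma^2s.$$
In the quadratic form $\sum c_k^2\nu_k$, the cross terms between the two components are $O(L^{-1/2})$. Thus (5) identifies the finite-dimensional limits, including the independence of the components.

Finally, if $L=\log K$, the range $s\ge1$ corresponds to the last bin. There $Z_n$ varies by $|\xi_K|$, which is $O_P(1)$ by (5). ∎

We pass from cumulative hazards to survival functions as follows. Suppose $\|\Lambda_1-\Lambda_2\|_\infty\to0$ and $e^{-\Lambda_2}\to S_0$ uniformly. Then
$$e^{-\Lambda_1}-e^{-\Lambda_2}=-(S_0+o(1))(\Lambda_1-\Lambda_2)\quad\text{uniformly}. \tag{6}$$
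Moreover $S_0(1-e^{-sL})\to S_0(1)$ uniformly for $s\ge\epsilon$, and all our limit processes are continuous and vanish at $s=0$. So the first limit component is multiplied by $-S_0$ and the second by $-S_0(1)$.

### 6.3. Posterior concentration

Let $\pi$ be the prior density of $r$. The posterior density is proportional to
$$\pi(r)\exp\sum_k(d_kr_k-R_ke^{r_k}).$$
Put $\hat r_k=\log\hat\lambda_k$.

**Lemma 2.** *Under (H₁) or (H₂), on $\mathcal E_n$,*
$$\Pi\big(\|r-\hat r\|_\infty>2\sqrt\eta\mid X\big)\to0,\qquad \operatorname{Var}\big(\sqrt n\,S(t)\mid X\big)\lesssim\ell(t)\wedge\log K .$$

*Proof.* Let $x=r-\hat r$, $0<\epsilon\le1$ and $y\ge2\epsilon$. On the set where $x_k=\max_ix_i>y$, decrease $r_k$ by $\epsilon$. The log-likelihood increases by
$$d_k(e^{x_k}-e^{x_k-\epsilon}-\epsilon)\ge d_k\epsilon(e^{y-\epsilon}-1).$$
The terms of $-\log\pi$ that change are convex functions of $r_k$, of $r_k-r_{k-1}$ or of $r_k-r_{k+1}$. These arguments are bounded below, because $\hat r$ is bounded and $x_k$ is maximal. For convex $F$, the difference $F(v-\epsilon)-F(v)$ is nonincreasing in $v$. Hence $\log\pi$ decreases by at most a constant.

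Translation preserves Lebesgue measure, and the translated set has posterior mass at most one. It follows that
$$\Pi(\max_kx_k>y\mid X)\lesssim\sum_k\exp\{-d_k\epsilon(e^{y-\epsilon}-1)\}. \tag{7}$$
Increasing a minimal coordinate gives, in the same way,
$$\Pi(\min_kx_k<-2\epsilon\mid X)\lesssim\sum_k\exp\{-d_k\epsilon(1-e^{-\epsilon})\}.$$
Since $d_k\gtrsim j/\eta^2$, the choice $\epsilon=\sqrt\eta$, $y=2\epsilon$ proves the first claim. Taking $\epsilon=1$ in (7) and integrating the tail gives $E[\max_k\lambda_k\mid X]\lesssim1$.

The Brascamp–Lieb inequality [2] states that, under a density proportional to $e^{-\Phi}\pi$ with $\pi$ log-concave and $\nabla^2\Phi>0$,
$$\operatorname{Var}F\le E\langle(\nabla^2\Phi)^{-1}\nabla F,\nabla F\rangle .$$
Here $\nabla^2\Phi=\operatorname{diag}(R_k\lambda_k)$, so
$$n\operatorname{Var}(\Lambda(t)\mid X)\le n\sum_k|I_k\cap[0,t]|^2\,\frac{E[\lambda_k\mid X]}{R_k}\lesssim\sum_k\frac{K|I_k\cap[0,t]|}{j}\lesssim\ell(t)\wedge\log K.$$
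The same bound holds for $S(t)$, because $v\mapsto e^{-v}$ is 1-Lipschitz on $[0,\infty)$. ∎

### 6.4. Proof of Theorem 3(a)

We also treat the case $\kappa=\infty$ of Corollary 1(b). Under (H₁) with $\kappa\in(0,\infty]$, put $u_0=U'(\log\lambda_0(1))$, and otherwise put $u_0=0$. Under (H₁) with $\kappa=\infty$, put $(\omega_n,\chi)=(\kappa_n,0)$, and otherwise put $(\omega_n,\chi)=(1,1)$.

By Lemma 2 we may condition the posterior on $\mathcal B=\{\|r-\hat r\|_\infty\le3\sqrt\eta\}$. Under this conditioned law we verify (5) for
$$\xi_k=\frac1{\omega_n\eta}\Big(\lambda_k-\hat\lambda_k+\frac{u_0}{R_k}\Big).$$
Given an admissible $c$, let
$$z_k=\frac{c_k}{\omega_n\eta R_k},\qquad y_k=-\log(1-z_k).$$
Then $|z_k|\lesssim\eta|c_k|/(\omega_nj)\lesssim\eta$, and
$$\sum c_k\xi_k=\sum z_k(R_k\lambda_k-d_k)+u_0\sum z_k.$$
The substitution $r\mapsto r+y$ gives the exact identity
$$E\big[e^{\sum c_k\xi_k}1_{\mathcal B}\mid X\big]=e^{\sum d_k(y_k-z_k)}\,E\Big[e^{u_0\sum z_k}\frac{\pi(r+y)}{\pi(r)}1_{\mathcal B-y}\,\Big|\,X\Big]. \tag{8}$$
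Both $\mathcal B$ and $\mathcal B-y$ have posterior mass tending to one, by Lemma 2. Also
$$\sum d_k(y_k-z_k)=\frac{1+o(1)}2\sum d_kz_k^2=\frac\chi2\sum c_k^2\nu_k+o(1).$$
It remains to show that, uniformly on $\mathcal B-y$,
$$\log\frac{\pi(r+y)}{\pi(r)}=-u_0\sum z_k+o(1). \tag{9}$$

*Dependent heights.* The sequence $R_k$ is nonincreasing, so $y$ is monotone on each of a bounded number of blocks. Hence $|y_1|+\sum|y_k-y_{k-1}|\lesssim\eta$. Since $U$ and $V$ are Lipschitz on compact sets, (9) follows.

*Independent heights.* On $\mathcal B-y$ we have
$$|U(r_k+y_k)-U(r_k)-u_0z_k|\le\varepsilon_k|z_k|$$
for some uniformly bounded numbers $\varepsilon_k$. By Cauchy–Schwarz, the error in (9) is at most a constant times
$$\frac{\eta}{\omega_n}\Big(\sum_k\varepsilon_k^2/j\Big)^{1/2}.$$
If $\kappa=0$, this is $O(\kappa_n)=o(1)$.

If $\kappa>0$, note that $r_k$ and $r_k+y_k$ tend to $\log\lambda_0(1)$ uniformly over $j\le K/\log K$. The subgradients of a convex function converge at a point of differentiability, so we can take $\varepsilon_k\to0$ uniformly over those indices. The remaining indices contribute $O(\log\log K)$ to the sum. The error is thus $o(\kappa_n/\omega_n)=o(1)$.

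This proves (5), and Lemma 1 applies. Now $\sqrt n(\Lambda-\hat\Lambda)$ equals $\omega_nZ_n$ minus the interpolated partial sums of $u_0/(\eta R_k)$. These sums are $O(\eta\,\ell(t))$ at time $t$. By (4), at $t=1-K^{-s}$ they equal
$$\kappa_n\sqrt{\log K}\ u_0\,\{\iota(s)/\gamma+o(1)\},$$
uniformly in $s$. Apply (6), noting that $S_0(1)\kappa u_0/\gamma=\sigma\mu$ when $\kappa<\infty$. This proves (a).

For $\kappa=\infty$ the same argument gives
$$\kappa_n^{-1}\Theta_n(S-\hat S)\to\big(0,\ u_0\iota/g(1)\big)\quad\text{in posterior probability}. \tag{10}$$
∎

### 6.5. Proof of Theorem 3(b)

Let $\bar\Lambda$ be the primitive of the histogram with heights $\bar\lambda_k$. Write
$$d_k-\bar\lambda_kR_k=\mathcal M_k+\Delta_k,\qquad \mathcal M_k=\int_{I_k}d\mathcal M,\qquad \Delta_k=\int_{I_k}(\lambda^*-\bar\lambda_k)R,$$
and set $\xi_k=\mathcal M_k/(\eta\bar R_k)$. For admissible $c$, the sum $\sum c_k\xi_k$ consists of $n$ independent centred terms of size $O(\eta)$, with total variance $\sum c_k^2\nu_k=O(1)$. So (5) holds with $\chi=1$.

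Each subject contributes at most $h$ to $R_k$, and $\Delta_k$ is centred. Therefore
$$E\mathcal M_k^2\lesssim\bar R_k,\qquad \operatorname{Var}R_k\le h\bar R_k,\qquad E\Delta_k^2\lesssim h^{1+2\beta}\bar R_k .$$
By Cauchy–Schwarz,
$$E\Big[1_{\mathcal E_n}\sum_k\Big|\frac{\hat\lambda_k-\bar\lambda_k}\eta-\xi_k\Big|\Big]\lesssim\frac1\eta\sum_k\Big(\frac{h^{1/2+\beta}}{\bar R_k^{1/2}}+\frac{h^{1/2}}{\bar R_k}\Big)\lesssim h^\beta+\eta\sqrt h\log K\to0.$$
Lemma 1 now gives, without using (B),
$$\Theta_n(\hat\Lambda-\bar\Lambda)\Rightarrow\big((W\circ A_0)/\ell,\ \varsigma B\big). \tag{11}$$

For the bias, let $\bar M_k\asymp jh$ be the average of $M$ on $I_k$. Since $M$ is Lipschitz,
$$\int_{I_k}(\bar\lambda_k-\lambda^*)=\int_{I_k}\big(\lambda^*-\lambda^*(kh)\big)\Big(\frac M{\bar M_k}-1\Big)=O(h^{1+\beta}/j).$$
An incomplete bin contributes $O(h^{1+\beta})$. Hence
$$|\bar\Lambda-\Lambda^*|\lesssim h^{1+\beta}(\ell\wedge\log K).$$
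Under (B) this gives $\Theta_n(\bar\Lambda-\Lambda^*)\to0$. Conclude by (6). ∎

### 6.6. Proof of Corollary 1

If real random variables converge in law and have bounded variances, their means converge to the mean of the limit. Apply this to each component of $\Theta_n(S-\hat S)$ along an arbitrary convergent sequence of arguments, using Lemma 2. By compactness of the two time intervals, under (K),
$$\Theta_n(S^\Pi-\hat S)\to(0,\sigma\mu\iota)\quad\text{in probability}. \tag{12}$$
So the posterior law of $\Theta_n(S-S^\Pi)$ tends to that of $(\mathbb G/\ell,\sigma B)$.

If $\Theta_nF=(F_1,F_2)$, then
$$\sqrt n\,\Big\|\frac F{w\wedge\sqrt{\log K}}\Big\|_\infty=\|F_1\ell/w\|_\infty\vee\|F_2\|_\infty,$$
which is continuous in $(F_1,F_2)$. Its limiting posterior distribution function is $\Gamma(\rho w)\Psi_0(\rho/\sigma)$. This is continuous and strictly increasing, so $\rho_n\to\rho^*(w)$. We have not yet used (B).

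Under (B), Theorem 3(b) and (12) give
$$\Theta_n(S^\Pi-S^*)\Rightarrow\big(\mathbb G/\ell,\ \sigma(B+\mu\iota)\big).$$
The coverage formula in (a) follows.

For (b), apply the same argument to (10). It gives $\rho_n=o_P(\kappa_n)$, while
$$\sqrt{n/\log K}\,|S^\Pi(1)-S^*(1)|=\kappa_n\{|u_0|/g(1)+o_P(1)\}.$$
The band therefore misses $S^*(1)$ with probability tending to one. ∎

### 6.7. Proof of Theorem 1

Note that $\kappa_n\to0$ is equivalent to $K\ll(n/\log n)^{1/2}$.

*Sufficiency.* Every sequence in $\mathcal H(\beta,D)$ has a uniformly convergent subsequence. Corollary 1(a) with $\mu=0$ therefore gives uniform convergence of the coverage, as well as the stated radius. The same argument, for a general shape, proves Theorem 4 for $\beta\le1$.

*Necessity of the upper restriction under (H₁).* Suppose $\kappa_n\to\kappa\in(0,\infty]$ along a subsequence. Then (B) holds along it. Since $U$ is convex with a unique minimiser, there is a constant hazard $\lambda_0\in(1/D,D)$ for which $U'(\log\lambda_0)$ exists and is nonzero. By Corollary 1, the limiting coverage at $\lambda_0$ is below $1-\alpha$.

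*Necessity of (B).* Suppose $K^{2\beta+2}\lesssim n\log n$ along a subsequence. Then $\kappa_n\to0$. Considering $K\le n^{1/5}$ and $K>n^{1/5}$ separately shows that also $K^{2\beta+2}\lesssim n\log K$. Take
$$\lambda_n^*(t)=1+\epsilon_n\sin(2\pi Kt),\qquad \epsilon_n=\frac{cK}{\sqrt{n\log K}}.$$
Since $\epsilon_nK^\beta\lesssim c$, these hazards lie in $\mathcal H(\beta,D)$ for a small fixed $c>0$. They converge uniformly to $\lambda_0=1$. Integration by parts gives
$$\int_{I_k}(\bar\lambda_k-\lambda^*)=\frac{\epsilon_nh}{2\pi\bar M_k}\int_{I_k}(1-\cos2\pi Kt)\,(-M'(t))\,dt.$$
The function $-M'=gS^*+\lambda^*M$ is bounded, and it tends to $\gamma$ as $t\to1$ and $n\to\infty$. The last display is thus always $O(\epsilon_nh/j)$, and it is asymptotic to $\epsilon_nh/\{2\pi(j-\frac12)\}$ as $j/K\to0$. An incomplete bin contributes $O(\epsilon_nh)$.

Consequently the second component of $\Theta_n(\bar\Lambda-\Lambda^*)$ tends uniformly to $c\iota/(2\pi)$. Combine this with (6), (11), (12) and $\rho_n\to\sigma q_\alpha$, none of which needs (B). The coverage tends to $\Psi_{c/(2\pi\varsigma)}(q_\alpha)<1-\alpha$. ∎

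## 7. Proof of the lower bound

We use the following case of the local asymptotic minimax theorem [15, Theorem 3.11.5]. Let $(P_{n,\theta})$ be locally asymptotically normal, with Euclidean parameter $\theta$ and nonsingular information $J$. Suppose $\psi_n(\theta)\to H\theta$ for each $\theta$, where $H$ is a matrix. Let $\mathcal R$ be a closed symmetric convex set. If statistics $\hat\psi_n$ satisfy
$$\liminf_nP_{n,\theta}\big(\hat\psi_n-\psi_n(\theta)\in\mathcal R\big)\ge1-\alpha\quad\text{for every }\theta,$$
then $\mathcal N(0,HJ^{-1}H^\top)(\mathcal R)\ge1-\alpha$.

We also use two classical bounds for a polynomial $Q$ of degree at most $m$; see [6]. Markov's inequality gives $\|Q'\|_\infty\le2m^2\|Q\|_\infty$ on $[0,1]$. Bernstein's growth estimate gives $|Q|\le c^m\|Q\|_\infty$ on any bounded complex set, with $c$ depending on the set.

### 7.1. Least favourable polynomials

Let $F_m$ be the Fejér polynomial of degree $m-1$, defined by
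$$F_m(\sin^2x)=\frac{\sin^2(mx)}{m^2\sin^2x}.$$
Then $F_m(0)=1$ and $0\le F_m(u)\le1\wedge(m^2u)^{-1}$ on $[0,1]$. Hence $\phi_m(u)=(1-F_m(u))/u$ is a polynomial, and by Markov's inequality
$$0\le\phi_m(u)\le2m^2\wedge\frac1u,\qquad \phi_m(u)\ge\frac1u-\frac1{m^2u^2}.$$

Write $L=L_n$. Fix $0<s_1<\dots<s_d<1$, and put $m_i=\lceil e^{s_iL/2}\rceil$ and $\Sigma_{il}=s_i\wedge s_l$. Splitting the integrals at $u=e^{-\Sigma_{il}L}$ gives
$$\int_0^1\phi_{m_i}\phi_{m_l}\,u\,du=\Sigma_{il}L+O(1),\qquad \int_{e^{-s_lL}}^1\phi_{m_i}\,du=\Sigma_{il}L+O(1). \tag{13}$$

In both classes, $\|\phi_{m_i}(1-\cdot)\|_{\mathcal F}=o(\sqrt n)$. In the Hölder case, Markov's inequality and interpolation bound the norm by a multiple of $m_i^{2+2\beta}\asymp n^{s_i/2}$. In the analytic case $m_i\sim(\log n)^{s_i}$, and the norm is at most $2m_i^2c^{m_i}=n^{o(1)}$.

### 7.2. LAN expansion

Let $e_1,e_2,\dots$ be the orthonormal polynomials in $L^2(M_0/\lambda_0)$. Fix $p$. For $\theta=(\theta',\theta'')\in\mathbb R^p\times\mathbb R^d$, set $\lambda_\theta=\lambda_0+a_n$, where
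$$a_n(t)=\frac1{\sqrt n}\sum_{i\le p}\theta_i'e_i(t)+\frac1{\sqrt{nL}}\sum_{i\le d}\theta_i''\phi_{m_i}(1-t).$$
Then $\|a_n\|_{\mathcal F}\to0$, so $\lambda_\theta\in\mathcal F$ for large $n$.

We have $(M_0/\lambda_0)(1-u)\sim u/\varsigma^2$ as $u\to0$. Together with (13) and $u\phi_m(u)\le1$, this gives
$$n\int a_n^2\frac{M_0}{\lambda_0}\to\theta^\top J\theta,\qquad J=\operatorname{diag}(\mathrm{Id}_p,\ \varsigma^{-2}\Sigma).$$

Take $\lambda^*=\lambda_0$ in the definition of $\mathcal M$. The log-likelihood ratio of $\lambda_\theta$ to $\lambda_0$ is
$$\int\log(1+a_n/\lambda_0)\,d\mathcal M-\frac{1+o(1)}2\int\frac{a_n^2}{\lambda_0}R .$$
The last integral has mean tending to $\theta^\top J\theta$ and variance $O(\|a_n\|_\infty^2)$. The first differs from $\int(a_n/\lambda_0)\,d\mathcal M$ by a centred term of variance $O(\|a_n\|_\infty^2)$. The latter integral is linear in $\theta$, and converges to $\mathcal N(0,\theta^\top J\theta)$ by Lindeberg's theorem. So the experiments are locally asymptotically normal, and in particular contiguous to $P_{\lambda_0}$.

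### 7.3. Proof of Theorem 2

Fix distinct $t_1,\dots,t_q\in(0,1)$. Let $\psi_n(\theta)$ be the vector of the left-hand sides below. By (13),
$$\sqrt n\,(S_\theta-S_0)(t_l)\to-S_0(t_l)\sum_{i\le p}\theta_i'\int_0^{t_l}e_i,$$
$$\sqrt{n/L}\,(S_\theta-S_0)(1-e^{-s_lL})\to-S_0(1)(\Sigma\theta'')_l .$$
These limits define $H$. The matrix $HJ^{-1}H^\top$ is block diagonal. Its second block is $\sigma^2\Sigma$, and its first block has entries
$$S_0(t_l)S_0(t_{l'})\sum_{i\le p}\int_0^{t_l}e_i\int_0^{t_{l'}}e_i .$$
As $p\to\infty$, Parseval's identity for the functions $1_{[0,t]}\lambda_0/M_0$ shows that this block tends to the covariance matrix of $(\mathbb G(t_l))_l$, which is nonsingular.

Define $\hat\psi_n$ in the same way as $\psi_n(\theta)$, with the midpoint of the band in place of $S_\theta$. By contiguity, (3) also holds under each $\lambda_\theta$. Honesty then implies that $\hat\psi_n-\psi_n(\theta)$ lies in the box with half-sides $\rho w(t_l)$ and $\rho$, with probability at least $1-\alpha-o(1)$.

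Apply the minimax theorem and let $p\to\infty$. We obtain
$$P\big(|\mathbb G(t_l)|\le\rho w(t_l),\ l\le q\big)\;P\big(\sigma|B(s_l)|\le\rho,\ l\le d\big)\ge1-\alpha .$$
The infima of the two factors over finite sets of times are $\Gamma(\rho w)$ and $\Psi_0(\rho/\sigma)$. Indeed, in a separable path space any intersection of closed sets equals a countable subintersection. ∎

## 8. Proof of Theorem 4 for smoother hazards

Let $\mathcal F$ be $\mathcal H(\beta,D)$ with $\beta>1$, or $\mathcal A(\Omega,D)$. It is contained in some $\mathcal H(1,D')$. As before, it suffices to consider $\lambda^*_n\in\mathcal F$ converging uniformly to some $\lambda_0$.

Put $b=e^{-L_n}$. In the Hölder case take $a=b$ and $p=\lceil\beta\rceil$. In the analytic case take $a=1$ and $p=\lceil c\log n\rceil$, with $c=c(\Omega)$ large. In both cases $bp^2/a=O(1)$.

Let $I=[1-a,1]$, and let $\tilde Q$ minimise
$$\int_IQ^2R-2\int_IQ\,dN$$
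over polynomials $Q$ of degree at most $p$. Take $\tilde Q=0$ if the minimiser is not unique.

**Lemma 3.** $\displaystyle\int_{1-b}^1|\tilde Q-\lambda^*|=O_P(n^{-1/2})$.

*Proof.* There is a polynomial $Q_0$ of degree at most $p$ with $\sup_I|\lambda^*-Q_0|\lesssim1/(a\sqrt n)$. This follows from Taylor's theorem in the Hölder case, and from the geometric rate of polynomial approximation [6] in the analytic case.

Give polynomials of degree at most $p$ the Hilbert norm $|Q|_n^2=n\int_IQ^2M$. By Markov's inequality, $|Q|\ge\frac12\sup_I|Q|$ on a subinterval of $I$ of length $a/(4p^2)$. Since $M(t)\asymp1-t$, it follows that
$$\sup_I|Q|\lesssim\frac{p^2}{a\sqrt n}\,|Q|_n. \tag{14}$$
Also $E\int_I|R-nM|\lesssim a\sqrt{na}$. Hence, for all such polynomials,
$$\Big|\int_IQ_1Q_2(R-nM)\Big|\le\tau_n|Q_1|_n|Q_2|_n,\qquad \tau_n=O_P(p^4/\sqrt{na}),$$
and $\sqrt p\,\tau_n=o_P(1)$.

Let $\Xi$ be the Riesz representer of the functional $Q\mapsto\int_IQ\,d\mathcal M$. Since $\operatorname{Var}\int_IQ\,d\mathcal M\le D|Q|_n^2$, we have $E|\Xi|_n^2\lesssim p$. The same variance bound, applied to the representer of evaluation at $t$ and combined with (14), gives
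$$E|\Xi(t)|\lesssim p^2/(a\sqrt n),\qquad t\in I.$$

Put $\zeta=\tilde Q-Q_0-\Xi$. The normal equations, tested against $\zeta$, read
$$\int_I\zeta^2R=-\int_I\Xi\,\zeta\,(R-nM)+\int_I(\lambda^*-Q_0)\zeta R.$$
Since $E\int_I(\lambda^*-Q_0)^2R\lesssim1$, Cauchy–Schwarz gives
$$(1-\tau_n)|\zeta|_n\le\tau_n|\Xi|_n+O_P(1)=O_P(1).$$
Using (14) for $\zeta$, the integral in the statement is $O_P(bp^2/(a\sqrt n))=O_P(n^{-1/2})$. ∎

To construct the band, take a prior (H₂) with $K=\lfloor n^{1/3}\rfloor$. Then (B) holds with $\beta=1$, and $L_n\le\log K$ for large $n$. Let $\rho_n$ be the posterior $(1-\alpha)$-quantile of
$$\sup_{t\le1-b}\frac{\sqrt n\,|S(t)-S^\Pi(t)|}{w(t)\wedge\sqrt{L_n}}.$$
Define the centre by $\tilde S=S^\Pi$ on $[0,1-b]$ and
$$\tilde S(t)=S^\Pi(1-b)\exp\Big(-\int_{1-b}^t\tilde Q\Big),\qquad t>1-b.$$
The band is $\tilde S\pm\rho_n(w\wedge\sqrt{L_n})/\sqrt n$.

Sections 6.4 and 6.5 verified (5) for the posterior law and for the sampling law, so Lemma 1 applies to both with $L=L_n$. The variance bound of Lemma 2 and the bias bound of Section 6.5 carry over, since $\ell\le1+L_n$ on $[0,1-b]$. The argument of Section 6.6 now shows that $\rho_n\to\rho^*(w)$. It also shows that
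$$\sup_{t\le1-b}\frac{\sqrt n\,|\tilde S(t)-S^*(t)|}{w(t)\wedge\sqrt{L_n}}$$
has limiting distribution function $\Gamma(\rho w)\Psi_0(\rho/\sigma)$.

On $[1-b,1]$ we have $w\gtrsim L_n$, so the denominator there is $\sqrt{L_n}$ for large $n$. By Lemma 3,
$$\sup_{t\ge1-b}\big|(\tilde S-S^*)(t)-(\tilde S-S^*)(1-b)\big|=o_P\big(\sqrt{L_n/n}\big).$$
Extending the supremum to $[0,1]$ therefore changes it by $o_P(1)$. By (1), the coverage tends to $1-\alpha$. ∎
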